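# Sharp horizon thresholds for semidefinite bounds of positive maximal singular values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magron, Mai, Ebihara and Waki bound the positive maximal singular value of a matrix through Pólya-type certificates of order $k$ built from squares of $s$-nomials. We determine how $k$ must grow when the matrix describes a fixed stable linear system over a horizon $r\to\infty$. The threshold is $k\asymp r$ for every fixed $s$, $k\asymp r^{1/2}$ for unrestricted squares, and $k\asymp r^{1/4}$ for Putinar's hierarchy on the same formulation. At orders negligible compared with the threshold, the bounds are asymptotically no better than the doubly nonnegative relaxation. At orders that dominate it, they are asymptotically exact. These two limits differ already for a filter with three taps, and their ratio can approach the largest possible value.

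## 1. Introduction

We write $[n]:=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean and spectral norms. The positive maximal singular value (PMSV) of a real matrix $M$ with $n$ columns is
$$\sigma_+(M):=\max\{\|My\|:\ y\in\mathbb R^n_+,\ \|y\|\le1\}.$$
Following Magron et al. (2022), substitute $y=(x_1^2,\dots,x_n^2)$ and put
$$Q:=M^\top M,\qquad f:=y^\top Qy,\qquad g:=1-\|y\|^2,\qquad \theta:=1+\|x\|^2.$$
An $s$-nomial is a polynomial in $x$ with at most $s$ terms. Let $\Sigma_s$ be the cone of sums of squares of $s$-nomials, and $\Sigma_\infty$ the cone of all sums of squares (SOS). Their hierarchy is
$$\rho_{k,s}(M):=\inf\{\lambda:\ \theta^k(\lambda-f)=\sigma_1g+\sigma_2,\ \ \sigma_1,\sigma_2\in\Sigma_s,\ \ \deg(\sigma_1g),\deg\sigma_2\le2(k+3)\}.\tag{1}$$
Let $\mathcal Q_k$ be the set of polynomials $\sigma_1g+\sigma_2$ with $\sigma_1,\sigma_2$ SOS and both terms of degree at most $2k$. The hierarchy of Lasserre (2001), based on Putinar (1993), is
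$$\pi_k(M):=\inf\{\lambda:\ \lambda-f\in\mathcal Q_k\},\qquad k\ge2.$$
Both bounds are nonincreasing in $k$ and at least $\sigma_+(M)^2$. We compare them with the doubly nonnegative bound
$$\delta(M):=\max\{\langle Q,X\rangle:\ X\succeq0,\ X\ge0\text{ entrywise},\ \operatorname{tr}X=1\}.$$
By conic duality, $\delta(M)I-Q$ is the sum of a positive semidefinite matrix and a nonnegative one. Since $\lambda-f=\lambda g+y^\top(\lambda I-Q)y$, it follows that
$$\pi_2(M)\le\delta(M),\qquad \rho_{0,s}(M)\le\delta(M)\quad(s\ge n).\tag{2}$$

The motivating application is the $\ell_2$ gain of a discrete-time system $(A,B,C,D)$ under nonnegative inputs (Ebihara et al., 2021). If the system has $p$ inputs and impulse response $G_0=D$, $G_j=CA^{j-1}B$, its matrix over the horizon $r$ is
$$M_r:=\begin{bmatrix}G_0&&\\ \vdots&\ddots&\\ G_{r-1}&\cdots&G_0\end{bmatrix},\qquad n=pr.$$
Throughout, the system is fixed and stable, that is, $A$ has spectral radius less than one. The limits
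$$\gamma_\infty:=\lim_{r\to\infty}\sigma_+(M_r)^2,\qquad \delta_\infty:=\lim_{r\to\infty}\delta(M_r)$$
then exist (see Section 2), and $\gamma_\infty$ is the squared gain.

**Contributions.** Magron et al. (2022) prove that (1) converges for each fixed matrix and each $s$, and report good bounds with $k=0$ and $s=n+1$. We show how much a larger $k$ can add on long horizons.

For every stable system and every accuracy $0<\varepsilon<\delta_\infty-\gamma_\infty$, the least sufficient order is $\Theta(r)$ for fixed $s$, $\Theta(r^{1/2})$ for $s=\infty$, and $\Theta(r^{1/4})$ for $\pi_k$. So no fixed $s$ improves on the order needed by the linear programs ($s=1$) by more than a constant factor. For $s\ge n$, all orders $k=o(r^{1/2})$ have the same limit as $k=0$.

We do not locate the threshold for intermediate widths such as $s=n+1$, beyond placing it between $r^{1/2}$ and $r$. The random instances tested by Magron et al. (2022) vary the system with $r$ and need not be stable, so our results do not cover them.

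**Related works.** The representation behind (1) extends that of Dickinson and Povh (2015), and Mai et al. (2022) prove a polynomial rate for it. For Putinar's hierarchy, optimal worst-case rates in $k$ are due to Blomenhofer et al. (2026) and Zhao and Gan (2026). The former include the rate $k^{-4}$ for regular constraints. These results fix the number of variables, whereas we fix the accuracy and let the number of variables grow.

The closest obstruction is that of Laurent and Vargas (2023). Take a copositive matrix that is not the sum of a positive semidefinite and a nonnegative matrix. They show that its direct sum with a copositive matrix having a nontrivial zero lies in no level of Parrilo's hierarchy. Dickinson et al. (2013) escape any prescribed level by diagonal scaling. We borrow the underlying observation that a denominator has little effect on variables near zero. Stengle (1996) and Baldi and Slot (2024) quantify local obstructions in fixed dimension through Markov inequalities. Our task is to add up $\Theta(r)$ such obstructions, which the constraint $g$ and the denominator couple to each other, without losing any factor in the degree.

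Gouveia et al. (2022) give quadratic forms for which denominators do not help $s$-nomial certificates. Bandeira et al. (2021) show that the doubly nonnegative relaxation has a gap on random matrices.

## 2. Limits of Pólya's representation

Our main result is the following.

**Theorem 1.** *Fix a stable system and let $k$ and $s$ depend on $r$. As $r\to\infty$:*

1. *If $(k+1)s^j=o(r)$ for every fixed $j$, then $\liminf\rho_{k,s}(M_r)\ge\delta_\infty$. If $k/r\to\infty$, then $\rho_{k,s}(M_r)\to\gamma_\infty$ for every choice of $s\ge1$.*
2. *If $k=o(r^{1/2})$, then $\rho_{k,\infty}(M_r)\to\delta_\infty$. If $k/r^{1/2}\to\infty$, then $\rho_{k,\infty}(M_r)\to\gamma_\infty$.*
3. *If $2\le k=o(r^{1/4})$, then $\pi_k(M_r)\to\delta_\infty$. If $k/r^{1/4}\to\infty$, then $\pi_k(M_r)\to\gamma_\infty$.*

The first hypothesis covers fixed $s$ with $k=o(r)$. It also covers $s=r^{o(1)}$ with $k\le r^{1-\eta}$ for a fixed $\eta>0$. This section proves the lower bounds in statements 1 and 2, and Section 3 proves the rest.

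We need two facts about $Q_r:=M_r^\top M_r$. First, its block at times $(i,j)$ has norm at most $\omega_{i-j}$, where $\omega_d:=\sum_{l\ge0}\|G_l\|\|G_{l+|d|}\|$. By stability,
$$\Gamma:=p\sum_{d\in\mathbb Z}\omega_d$$
is finite. It bounds the absolute row sums of $Q_r$, and hence $\|Q_r\|$.

Second, call the set $I$ of coordinates at $h$ consecutive times a *window*. The columns of $M_r$ indexed by $I$ contain $M_h$ as a set of rows, so the corresponding principal submatrix satisfies
$$Q_r[I]\succeq Q_h.\tag{3}$$
In particular, $\sigma_+(M_r)^2$ and $\delta(M_r)$ are nondecreasing in $r$ and bounded by $\Gamma$.

We treat two regimes together:

- **(S)** $(k+1)s^j=o(r)$ for every fixed $j$.
- **(U)** $s=\infty$ and $k=o(r^{1/2})$.

Fix $h\ge1$, put $b:=ph$, and fix $\varepsilon\in(0,1/4]$. Fix also a positive definite $b\times b$ matrix $X$ with positive entries and trace one. We shall prove that in both regimes
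$$\liminf_{r\to\infty}\rho_{k,s}(M_r)\ge\frac{\langle Q_h,X\rangle-\varepsilon b\Gamma}{(1+\varepsilon)^3}.\tag{4}$$
Letting $\varepsilon\to0$, taking the supremum over $X$ and then letting $h\to\infty$ gives the lower bound $\delta_\infty$.

We construct a linear functional that imitates $X$ on one window and take its product over many windows. Put $N:=k+3$. Constants may depend on the system and on $h,\varepsilon,X$, but not on $r,k,s$. We take $r$ large and write $\mu(q)$ for $\int q\,d\mu$.

### 2.1 A functional on one window

Let $|q|_4$ be the Euclidean norm of the coefficients of $q\in\mathbb R[x_1,\dots,x_b]$ in degrees at most four.

**Lemma 2.** *There is a constant $c\ge1$, depending only on $b$, with the following properties.*

1. *Lebesgue measure $\mu$ on $[0,1]^b$ satisfies $|q|_4^2\le cs^{36b}\mu(q^2)$ for every $s$-nomial $q$.*
2. *For every integer $W\ge1$, some measure $\mu$ on $[-W,W]^b$ satisfies $|q|_4^2\le c\,\mu(q^2)$ whenever $\deg q\le W$.*

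*In both cases $\mu(1+\|x\|^4)\le c$.*

*Proof.* It suffices to treat $b=1$. One then takes product measures and extracts coefficients one variable at a time, which preserves both classes of polynomials.

For $j\notin S$, the distance in $L^2[0,1]$ from $x^j$ to the span of $\{x^i:i\in S\}$ equals
$$\frac1{\sqrt{2j+1}}\prod_{i\in S}\frac{|i-j|}{i+j+1}$$
(Borwein and Erdélyi, 1995, Section 4.2). If $j\le4$, then $(i+j+1)/|i-j|\le(1+1/|i-j|)^9$, and each value of $|i-j|$ occurs at most twice. For $|S|\le s-1$, the distance is therefore at least $s^{-18}/3$. This proves statement 1.

For statement 2, put $J(\phi):=\big(\sin(W\phi)/(W\sin\phi)\big)^3$. Let $\mu$ be the image of the measure $WJ(\phi)^2d\phi$ on $[-\pi,\pi]$ under $x=W\sin\phi$. Since $J^2\le\min(1,x^{-6})$,
$$\mu(1+x^4)\le2W\int_{-\pi}^{\pi}\min\big(1,(W\sin\phi)^{-2}\big)\,d\phi=O(1).$$
The trigonometric polynomial $F(\phi):=q(W\sin\phi)J(\phi)$ has degree at most $4W$. For complex $|\phi|\le1/W$, Parseval's identity and the Cauchy–Schwarz inequality give
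$$|F(\phi)|^2\le e^8\,\frac{8W+1}{2\pi}\int_{-\pi}^{\pi}F^2=O(\mu(q^2)).$$
If $z$ lies in a small disc about $0$, of radius independent of $W$, then $\phi=\arcsin(z/W)$ satisfies $|\phi|\le1/W$ and $|J(\phi)|\ge1/2$. Thus $|q(z)|^2=O(\mu(q^2))$ on this disc, and Cauchy's inequalities finish the proof. ∎

**Low moments.** Choose $a\in(0,\varepsilon]$ with $X-2a^2\mathbf 1\mathbf 1^\top\succ0$. For $m_0\in[1/2,1]$, define a linear functional on $\mathbb R[x_1,\dots,x_b]$ by
$$\ell_0(1)=m_0,\qquad \ell_0(y_i)=a,\qquad \ell_0(y_iy_j)=X_{ij},$$
and let it vanish on all other monomials. Its moment matrix on polynomials of degree at most two has the diagonal blocks
$$\begin{bmatrix}m_0&a\mathbf 1^\top\\ a\mathbf 1&X\end{bmatrix},\qquad aI,\qquad \operatorname{diag}(X_{ij})_{i<j},$$
and no other nonzero entries. It is positive definite, uniformly in $m_0$.

Let $q'$ be the part of $q$ of degree at most two, and $q''$ its part of degrees three and four. Then $\ell_0(q^2)=\ell_0(q'^2)+2\ell_0(q'q'')$. Hence there are constants $c_1,c_2>0$ such that, for all $q$,
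$$\ell_0(q^2)\ge c_1q(0)^2-c_2|q''|_4^2.\tag{5}$$

**A small measure at a large scale.** In regime (S), put $W:=1$ and $\kappa:=cs^{36b}$, and take $\mu$ from Lemma 2(1). In regime (U), put $W:=\lceil\log^2r\rceil$ and $\kappa:=c$, and take $\mu$ from Lemma 2(2).

For $\Lambda\ge1$, let $\mu'$ be the image of $4c_2\kappa\Lambda^{-3}\mu$ under $x\mapsto\sqrt\Lambda\,x$. Applying Lemma 2 to $q(\sqrt\Lambda\,x)$ gives
$$c_2|q''|_4^2\le\tfrac14\mu'(q^2)\tag{6}$$
for every $q$ in the relevant class. Since $\mu'(1+\|x\|^4)\le4c_2c\kappa/\Lambda$, we can fix $\Lambda=O(\kappa)$ so that
$$\mu'(1+\|x\|^4)\le\varepsilon.\tag{7}$$

**A Gaussian tail.** In regime (U) we must also control degrees between $W$ and $N$. This requires mass at very large $x$, which would violate the constraint $g\ge0$. We add a variable $v$ that will enlarge the radius of the constraint accordingly.

Put $\beta:=16b\sqrt\Lambda$. Let $\xi_0,\dots,\xi_b$ be independent centred Gaussians of variance $2\beta^2N$, and let $\nu_1$ be the law of
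$$(x,v)=(\xi_1,\dots,\xi_b,\ \xi_0^2+\dots+\xi_b^2).$$
On its support, $v\ge\|x\|^2\ge\|y\|$. Set $\nu:=r^{-10}\nu_1$ in regime (U) and $\nu:=0$ in regime (S). Define
$$\ell(q):=(\ell_0+\mu')\big(q(\cdot,0)\big)+\nu(q),\qquad q\in\mathbb R[x,v],$$
with $m_0$ chosen so that $\ell(1)=1$.

Call $q$ *admissible* if it is an $s$-nomial in $x$ in regime (S), or has degree at most $N$ in $(x,v)$ in regime (U). Write $q_0:=q(\cdot,0)$.

**Lemma 3.** *Every admissible $q$ satisfies*
$$\ell(q^2)\ge c_1q_0(0)^2+\tfrac12\mu'(q_0^2)+\tfrac12\nu(q^2).$$

*Proof.* In regime (S), combine (5) and (6).

In regime (U), consider $\tilde q(x_0,x):=q(x,x_0^2+\dots+x_b^2)$, of degree at most $2N$. Its squared $L^2$ norm under the law of $\xi$ is $\nu_1(q^2)$. The orthonormal Hermite polynomials satisfy $\mathrm h_j'=\sqrt j\,\mathrm h_{j-1}$ and $|\mathrm h_j(0)|\le1$. So on polynomials of degree at most $2N$, each partial derivative has operator norm at most $1/\beta$, and evaluation at zero has norm at most $(2N+1)^{(b+1)/2}$. Taylor's formula gives
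$$|\tilde q(z)|\le(2N+1)^{(b+1)/2}e^{\|z\|_1/\beta}\nu_1(q^2)^{1/2},\qquad z\in\mathbb C^{b+1}.$$
For $x\in\mathbb C^b$, choose $x_0$ with $x_0^2=-\sum_{i\ge1}x_i^2$. Then $|x_0|\le\|x\|_1$, so
$$|q_0(x)|\le(2N+1)^{(b+1)/2}e^{2\|x\|_1/\beta}\nu_1(q^2)^{1/2}.$$

Let $T$ be the truncation of $q_0$ to degree $W\ge4$. On the support of $\mu'$ we have $\|x\|_1\le\beta W/16$. For such $x$, Cauchy's inequalities for $\zeta\mapsto q_0(\zeta x)$ on $|\zeta|=2$ yield
$$|q_0(x)-T(x)|^2\le4^{-W}e^{W/2}(2N+1)^{b+1}\nu_1(q^2)\le\nu(q^2),$$
because $W\ge\log^2r$. As $q_0''=T''$ and $\mu'(1)\le1$, inequality (6) gives
$$c_2|q_0''|_4^2\le\tfrac14\mu'(T^2)\le\tfrac12\mu'(q_0^2)+\tfrac12\nu(q^2).$$
Now apply (5) to $q_0$. ∎

Define the positive semidefinite quadratic form
$$H(q):=(\ell_0+\mu')(\|y\|^2q_0^2)=q_0(0)^2+\mu'(\|y\|^2q_0^2),$$
and put $K:=c_1^{-1}+2b\Lambda^2W^4$. By (7), Lemma 3 and the supports of $\mu'$ and $\nu$, every admissible $q$ satisfies
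$$H(1)\le1+\varepsilon,\qquad H(q)\le K\ell(q^2),\qquad \ell(\|y\|^2q^2)\le H(q)+\ell(v^2q^2).\tag{8}$$

### 2.2 The product over windows

Take $R:=\lfloor r/h\rfloor$ disjoint windows and set the remaining coordinates to zero. Give window $w$ its own variables $(x_w,v_w)$, and define
$$L:=\ell^{\otimes R},\qquad \tau:=\sqrt{(1+\varepsilon)^3R},\qquad t:=\tau+\sum_wv_w,\qquad \hat\theta:=t+\|x\|^2.$$

**Lemma 4.** *If $\lambda$ is feasible in (1) for $M_r$, then $L\big(\hat\theta^k(\lambda t^3-tf)\big)\ge0$.*

*Proof.* Average the certificate under $x\mapsto-x$. We may then assume that the monomials of each squared polynomial have degrees of the same parity. Replace $x$ by $x/\sqrt t$ and multiply by $t^N$. This writes $\hat\theta^k(\lambda t^3-tf)$ as a sum of terms
$$t^eq^2\quad\text{and}\quad t^e(t^2-\|y\|^2)q^2,\qquad e\in\{0,1\},$$
where $q$ is a polynomial of degree at most $N$ in $(x,t)$, and hence in $(x,v)$. We show that $L$ is nonnegative on each term.

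*Regime (S).* Here $L$ evaluates $t$ at $\tau$, so $q$ becomes a combination of monomials $x^{\alpha(1)},\dots,x^{\alpha(s)}$. The Gram matrix of these monomials under $L$ is the entrywise product of their $s\times s$ Gram matrices $E_w$ in the individual windows. Each $E_w$ is positive semidefinite by Lemma 3, so $L(q^2)\ge0$ by the Schur product theorem.

Inserting the factor $\|y_w\|^2$ replaces $E_w$ by a matrix $\preceq KE_w$, by (8). If window $w$ does not occur in $q$, this matrix is $H(1)E_w$. At most $sN$ windows occur, so
$$L(\|y\|^2q^2)\le\big((1+\varepsilon)R+sNK\big)L(q^2)\le\tau^2L(q^2).$$
The last step uses $sNK=O(Ns^{72b+1})=o(r)$.

*Regime (U).* By Lemma 3, $\ell(q_1q_2)$ is an inner product on the space $\mathcal H$ of admissible polynomials, and $1$ is a unit vector. The induced inner product on $\mathcal H^{\otimes R}$ is $L(q_1q_2)$. For $j\ge1$, the form $\ell(v^jq^2)=\nu(v^jq^2)$ is also positive semidefinite. Taking tensor products gives
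$$L(v^\alpha q^2)\ge0\quad\text{for every monomial }v^\alpha\text{ in }v_1,\dots,v_R.\tag{9}$$
This handles the terms $t^eq^2$.

For the other terms we use Hoeffding's orthogonal decomposition. Let $\Pi$ be the projection of $\mathcal H$ onto $1^\perp$, and put $K':=(1+1/\varepsilon)K$. The Cauchy–Schwarz inequality for $H$ and (8) give
$$H(q)\le(1+\varepsilon)^2\ell(q^2)+K'\ell\big((\Pi q)^2\big),\qquad q\in\mathcal H.$$
Let $\Pi_w$ and $H_w$ denote $\Pi$ and $H$ acting in factor $w$. A monomial of degree at most $N$ is annihilated by all but at most $N$ of the commuting projections $\Pi_w$. Every polynomial $q$ of total degree at most $N$ therefore lies in the spectral subspace where $\sum_w\Pi_w\le N$. Since $K'N=O(N\log^8r)=o(r)$,
$$\sum_wH_w(q)\le\big((1+\varepsilon)^2R+K'N\big)L(q^2)\le\tau^2L(q^2).$$
With the last inequality in (8), this gives
$$L\Big(\big(\tau^2+\textstyle\sum_wv_w^2-\|y\|^2\big)q^2\Big)\ge0.\tag{10}$$

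Inequality (10) remains true with an extra factor $v_{w'}$. Indeed, factor $w'$ of $L$ then becomes integration against the positive measure $v\,d\nu$. Fix a point of its support, apply the same argument to the other $R-1$ windows, use $\|y_{w'}\|\le v_{w'}$, and integrate.

Finally, $t^2-\tau^2-\sum_wv_w^2$ has nonnegative coefficients in $v$. Together with (9), this proves $L(t^e(t^2-\|y\|^2)q^2)\ge0$. ∎

### 2.3 Removing the denominator

It remains to show that the weight $\hat\theta^k$ hardly changes the low moments of $L$. Put $u_w:=v_w+\|x_w\|^2$, so that $\hat\theta=\tau+\sum_wu_w$, and define
$$Z_j:=L\Big(\big(\tau+\textstyle\sum_{w>3}u_w\big)^j\Big),\qquad \hat L(q):=L(\hat\theta^kq)/Z_k.$$
The functional $L$ is nonnegative on all monomials in $(y,v)$, so $Z_j>0$. For $j<k$, each term in the expansion of the $j$-th power omits at least $R-3-k$ of the windows $w>3$. Since $\ell(u)\ge a$ and $k=o(r)$,
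$$Z_{j+1}\ge a(R-3-k)Z_j\ge\tfrac12aR\,Z_j.$$

Let $\mathsf m$ be a monomial in $(y,v)$ whose variables lie in a set $S$ of three windows. Put $u_S:=\sum_{w\in S}u_w$ and $\chi:=2k/(aR)$. The product structure of $L$ gives
$$L(\mathsf m)\le\hat L(\mathsf m)=\sum_{j=0}^k\binom kjL(\mathsf m\,u_S^j)\frac{Z_{k-j}}{Z_k}\le L(\mathsf m\,e^{\chi u_S}).\tag{11}$$
The right side is defined by termwise summation and factors over the windows. We estimate the three parts of $\ell$.

- The functional $\ell_0$ sees finitely many terms of the series, and $\chi\to0$.
- On the support of $\mu'$, we have $\chi u\le\chi b\Lambda W^2\to0$ in both regimes.
- Under $\nu_1$, we have $u\le2\|\xi\|^2$, where $\xi$ is Gaussian of variance $O(N)$. In regime (U), $\chi N\to0$ because $k^2=o(r)$. Hence $\nu\big((1+u)^3e^{\chi u}\big)=O(r^{-10}N^3)=O(r^{-8})$.

By (7) and (11), it follows that $\hat L(1)=1+o(1)$ and $\hat L(y_iy_j)=L(y_iy_j)+o(1)$, uniformly in $i,j$. Also, $\hat L(\mathsf m)=O(r^{-8})$ if $\mathsf m$ has degree at most three in $(y,v)$ and contains some $v_w$. The entries of $Q_r$ have absolute sum at most $\Gamma n$, so
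$$\hat L(t^3)=\tau^3(1+o(1)),\qquad \hat L(tf)=\tau\big(L(f)+o(r)\big).$$
As $L(f)=O(r)$, Lemma 4 gives $\rho_{k,s}(M_r)\ge L(f)/\tau^2-o(1)$.

Within a window, $L(y_iy_j)$ differs from the corresponding entry of $X$ by at most $\varepsilon+o(1)$. Across two windows, $0\le L(y_iy_j)\le4\varepsilon^2+o(1)\le\varepsilon+o(1)$. By (3),
$$L(f)\ge R\langle Q_h,X\rangle-(\varepsilon+o(1))\,bR\,\Gamma.$$
This proves (4). ∎

## 3. Matching semidefinite relaxations

We begin with $s=1$, where the argument is the usual one for Pólya's theorem. For a symmetric matrix $P$ and $|\alpha|=k+2$, the coefficient of $y^\alpha$ in $(\sum_iy_i)^k\,y^\top Py$ is
$$\frac{k!}{\alpha!}\Big(\alpha^\top P\alpha-\sum_iP_{ii}\alpha_i\Big)\tag{12}$$
(Bomze and de Klerk, 2002). Fix $\varepsilon>0$ and put $\lambda_0:=\gamma_\infty+\varepsilon$ and $P:=\lambda_0I-Q_r$. If $\alpha$ is supported on $m$ coordinates, then
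$$\alpha^\top P\alpha-\sum_iP_{ii}\alpha_i\ge\varepsilon|\alpha|^2/m-\lambda_0|\alpha|.\tag{13}$$

**Proposition 5.** *If $k\ge2\lambda_0n/\varepsilon$, then $\rho_{k,1}(M_r)\le\gamma_\infty+2\varepsilon$.*

*Proof.* We have $\gamma_\infty+2\varepsilon-f=\lambda_0g+(\varepsilon+y^\top Py)$. Apply (12) to $\operatorname{diag}(\varepsilon,P)$. The coefficient of $y^\alpha$ in $\theta^k(\varepsilon+y^\top Py)$ is a positive multiple of
$$\varepsilon j(j-1)+\alpha^\top P\alpha-\sum_iP_{ii}\alpha_i,\qquad j:=k+2-|\alpha|.$$
If $|\alpha|\ge\lambda_0n/\varepsilon$, this is nonnegative by (13). Otherwise $j-1\ge\lambda_0n/\varepsilon$, so $\varepsilon j(j-1)\ge\lambda_0|\alpha|$, and (13) again suffices. ∎

The other upper bounds use two univariate tools. For a nonempty $I\subset[n]$, put $u_I:=|I|^{-1/2}\sum_{i\in I}y_i$. This is an SOS in $x$, and
$$2(1-u_I)=g+\sum_{i\in I}\big(y_i-|I|^{-1/2}\big)^2+\sum_{i\notin I}y_i^2\in\mathcal Q_2.$$
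By the Markov–Lukács theorem, a polynomial of degree at most $2j$ that is nonnegative on $[0,1]$ equals $\varsigma_0+u(1-u)\varsigma_1$, with SOS $\varsigma_0,\varsigma_1$ of degrees at most $2j$ and $2j-2$. Consequently,
$$\psi\ge0\text{ on }[0,1]\text{ and }\deg\psi\le m\quad\Longrightarrow\quad\psi(u_I)\in\mathcal Q_{m+2}.\tag{14}$$
The second tool composes Fejér's kernel with the standard binomial amplification polynomial.

**Lemma 6.** *For integers $d,j\ge1$, there is a polynomial $\Phi(u)=u^d\Psi(u)$ of degree at most $2dj$ such that, on $[0,1]$,*
$$\Psi\ge0,\qquad 0\le1-\Phi(u)\le4^d\min\big(1,(j^2u)^{-1}\big)^{d+1}.$$

*Proof.* The identity $F(\sin^2\phi)=\sin^2(j\phi)/(j\sin\phi)^2$ defines a polynomial of degree $j-1$. It satisfies $F(0)=1$ and $0\le F(u)\le\min(1,(j^2u)^{-1})$ on $[0,1]$. Take
$$\Phi:=\sum_{i=d}^{2d}\binom{2d}i(1-F)^iF^{2d-i}.$$
It is nonnegative on $[0,1]$ and divisible by $(1-F)^d$, hence by $u^d$. The omitted terms of the binomial expansion sum to $1-\Phi$, which is at most $4^dF^{d+1}$. ∎

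**Proposition 7.** *There is a constant $c$, depending only on the system and $\varepsilon$, such that for all $r$ and all $k\ge c$,*
$$\pi_k(M_r)\le\gamma_\infty+2\varepsilon+cr/k^4.$$

*Proof.* We average over sliding windows, as in the IMS localization formula. Choose $h$ with $p\sum_d\omega_d\min(1,|d|/h)\le\varepsilon$, and put $b:=ph$. For $2-h\le w\le r$, let $I_w$ consist of the coordinates at times in $[w,w+h-1]\cap[1,r]$. Let $f_w$ be the restriction of $y^\top Py$ to these coordinates.

Two times at distance $d$ share $\max(h-d,0)$ of these sets. Hence $y^\top Py=h^{-1}\sum_wf_w+y^\top\Delta y$ with $\|\Delta\|\le\varepsilon$, and
$$\gamma_\infty+2\varepsilon-f=(\gamma_\infty+2\varepsilon)g+y^\top(\varepsilon I+\Delta)y+\frac1h\sum_wf_w.\tag{15}$$
The first two terms lie in $\mathcal Q_2$.

Fix $w$ and put $u:=u_{I_w}$, $d:=\lceil\lambda_0b/\varepsilon\rceil$ and $c_3:=b\Gamma$. By (12) and (13), $u^df_w$ has nonnegative coefficients in $y$. So does $f_w+c_3u^2$. Both are therefore SOS in $x$. With $\Phi$ from Lemma 6,
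$$f_w+\frac{c_34^d}{j^4}=\Psi(u)\,u^df_w+\big(1-\Phi(u)\big)(f_w+c_3u^2)+c_3\Big(\frac{4^d}{j^4}-u^2\big(1-\Phi(u)\big)\Big).$$
By (14), each term on the right lies in $\mathcal Q_{2dj+4}$. Take $j:=\lfloor(k-4)/(2d)\rfloor$ and sum over $w$ in (15). ∎

The next comparison holds for every matrix. It transfers upper bounds from Putinar's hierarchy to (1), and lower bounds in the opposite direction.

**Proposition 8.** *Let $M$ have $n$ columns. If $m\ge2$ and $k\ge10mn^{1/4}$, then*
$$\rho_{k,\infty}(M)\le\pi_m(M)+2^{-m}\|M\|^2.$$

*Proof.* Let $\lambda-f\in\mathcal Q_m$, so that $\lambda\ge0$. Apply Lemma 6 with $d=m$ and $j=\lceil4n^{1/4}\rceil$, and put $k_0:=2mj\le k$. Writing $\Phi$ for $\Phi(1/\theta)$, we have
$$\lambda+2^{-m}\|M\|^2-f=\Phi\,(\lambda-f)+(1-\Phi)(\lambda+\|M\|^2-f)+\|M\|^2\big(2^{-m}-(1-\Phi)\big).$$
Multiply this identity by $\theta^{k_0}$.

The factors $\theta^{k_0}\Phi=\theta^{k_0-m}\Psi(1/\theta)$ and $\theta^{k_0}(1-\Phi)$ are polynomials in $z=\|x\|^2$, of degrees at most $k_0-m$ and $k_0$. They are nonnegative for $z\ge0$, so they have the form $\varsigma_0(z)+z\varsigma_1(z)$ with SOS $\varsigma_0,\varsigma_1$, and are SOS in $x$. Since $\|M\|^2-f\in\mathcal Q_2$, the first two terms lie in $\mathcal Q_{k_0+2}$.

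For $0\le z\le\sqrt n$ we have $j^2/\theta\ge8$, so $1-\Phi\le2^{-m}$. By (14) with $I=[n]$, the third term also lies in $\mathcal Q_{k_0+2}$. Thus $\rho_{k,\infty}(M)\le\rho_{k_0,\infty}(M)\le\lambda+2^{-m}\|M\|^2$. ∎

*Proof of Theorem 1.* All the bounds are at least $\sigma_+(M_r)^2$, which tends to $\gamma_\infty$. Propositions 5 and 7 therefore give convergence to $\gamma_\infty$ in statements 1 and 3. For statement 2, apply Proposition 8 with $m:=\lfloor k/(10n^{1/4})\rfloor$, which satisfies $m/r^{1/4}\to\infty$.

Section 2 gives the lower bounds in statements 1 and 2. For statement 3, let $k=o(r^{1/4})$, and put $m:=\max(k,\lceil\log r\rceil)$ and $k':=\lceil10mn^{1/4}\rceil=o(r^{1/2})$. Then
$$\pi_k(M_r)\ge\pi_m(M_r)\ge\rho_{k',\infty}(M_r)-2^{-m}\Gamma\ge\delta_\infty-o(1).$$
Finally, (2) shows that $\rho_{k,\infty}(M_r)$ and $\pi_k(M_r)$ never exceed $\delta_\infty$. ∎

**Corollary 9.** *Fix a stable system and $0<\varepsilon<\delta_\infty-\gamma_\infty$. As $r\to\infty$, the least order at which the bound is at most $\sigma_+(M_r)^2+\varepsilon$ is given in Table 1.*

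*Table 1. Least order for accuracy $\varepsilon$, and the number of coefficient equations at that order.*

| Hierarchy | Least order | Number of equations |
|---|---|---|
| Pólya, any fixed $s$ | $\Theta(r)$ | $\exp\Theta(r)$ |
| Pólya, $s=\infty$ | $\Theta(r^{1/2})$ | $\exp\Theta(r^{1/2}\log r)$ |
| Putinar | $\Theta(r^{1/4})$ | $\exp\Theta(r^{1/4}\log r)$ |

*Proof.* Divide the least order $k^*$ by the claimed power of $r$. If the ratio tends to zero along a subsequence, Theorem 1 is contradicted at order $k^*$. If it tends to infinity along a subsequence, Theorem 1 is contradicted at order $k^*-1$. The last column counts the monomials in $y$ of degree at most $k^*+O(1)$, of which there are $\binom{n+k^*+O(1)}{n}$. ∎

## 4. Explicit examples

**A filter with three taps.** Consider the single-input system with transfer function $2+2z^{-1}-z^{-2}$. We claim that
$$\sigma_+(M_r)^2=11\quad(r\ge4),\qquad \delta_\infty\ge7+2\sqrt5>11.47.$$
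So Corollary 9 applies to this system for every $\varepsilon\in(0,0.47]$.

Extend $y\in\mathbb R^r_+$ by zeros and put $S_d:=\sum_iy_iy_{i+d}$. Then
$$\|M_ry\|^2\le9S_0+4S_1-4S_2=11S_0-2E(y),\qquad E(y):=S_0-2S_1+2S_2,$$
with equality if the last two entries of $y$ vanish.

The form $E$ belongs to the copositive family of Hoffman and Pereira (1973). For a direct check, suppose that it has a negative minimum on the nonnegative unit sphere, attained at $y$. At each index $i$ of the support, the Lagrange condition gives
$$e_i:=y_{i-2}-y_{i-1}+y_i-y_{i+1}+y_{i+2}=E(y)\,y_i<0.$$
At the first such index this forces $y_{i+1}>0$. But then $e_i+e_{i+1}=y_{i+3}\ge0$, a contradiction. Hence $\sigma_+(M_r)^2\le11$, and $y=(1,1,0,\dots,0)/\sqrt2$ attains this value.

Now put $\varphi:=(\sqrt5-1)/2$. Let $rX_{ij}$ equal $1$, $\varphi$ or $0$ according as $i-j$ is congruent to $0$, $\pm1$ or $\pm2$ modulo $5$. The numbers $1+2\varphi\cos(2\pi l/5)$ are nonnegative, so $X\succeq0$. Also $X\ge0$ and $\operatorname{tr}X=1$. Finally, $\langle Q_r,X\rangle=9+4\varphi+O(1/r)$, which proves the claim.

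**The largest possible gap.** Splitting a vector into its positive and negative parts gives $\|M\|^2\le2\sigma_+(M)^2$. Thus $\delta_\infty\le2\gamma_\infty$ for every stable system. Memoryless systems approach this factor. We use the device of Bandeira et al. (2021), which adds a small multiple of the all-ones matrix to a low-rank one.

Take $A=0$ and $B=0$, so that $\gamma_\infty=\sigma_+(D)^2$ and $\delta_\infty\ge\delta(D)$. Let $D$ be an $m\times p$ standard Gaussian matrix with $m=\lfloor\sqrt p\rfloor$, and put $Q:=D^\top D$. For subsets $U,Y$ of the unit spheres and standard Gaussian vectors $\xi,\xi'$, the Chevet–Gordon inequality states that
$$\mathbb E\max_{u\in U,\,y\in Y}u^\top Dy\le\mathbb E\max_{u\in U}u^\top\xi+\mathbb E\max_{y\in Y}y^\top\xi'.$$
It gives $\mathbb E\,\sigma_+(D)\le\sqrt m+\sqrt{p/2}$. By Gaussian concentration and a union bound, with probability tending to one as $p\to\infty$,
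$$\sigma_+(D)^2\le(\tfrac12+o(1))p,\qquad \operatorname{tr}Q=(1+o(1))mp,\qquad \min_{i,j}Q_{ij}\ge-4\sqrt{m\log p}.$$
The matrix $X:=Q+4\sqrt{m\log p}\,\mathbf 1\mathbf 1^\top$ is then doubly nonnegative and has trace $(1+o(1))mp$. Moreover, $\langle Q,X\rangle\ge\operatorname{tr}Q^2\ge(\operatorname{tr}Q)^2/m$. Hence $\delta(D)\ge(1-o(1))p$.

For every $\eta>0$, some fixed stable system therefore has $\delta_\infty\ge(2-\eta)\gamma_\infty>0$. For this system, in the low-order regimes of Theorem 1, all three hierarchies return asymptotically at least $1-\eta/2$ times the squared ordinary $\ell_2$ gain.

## References

Baldi, L. and Slot, L. (2024). Degree bounds for Putinar's Positivstellensatz on the hypercube. *SIAM J. Appl. Algebra Geom.*, 8.

Bandeira, A.S., Kunisky, D., and Wein, A.S. (2021). Average-case integrality gap for non-negative principal component analysis. In *Mathematical and Scientific Machine Learning*.

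Blomenhofer, A.T., Gribling, S., Henrion, D., Korda, M., Kumar, P., Magron, V., Slot, L., Vargas, L.F., and Vera, J. (2026). Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638.

Bomze, I.M. and de Klerk, E. (2002). Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *J. Global Optim.*, 24.

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Dickinson, P.J.C., Dür, M., Gijben, L., and Hildebrand, R. (2013). Scaling relationship between the copositive cone and Parrilo's first level approximation. *Optim. Lett.*, 7.

Dickinson, P.J.C. and Povh, J. (2015). On an extension of Pólya's Positivstellensatz. *J. Global Optim.*, 61.

Ebihara, Y., Waki, H., Magron, V., Mai, N.H.A., Peaucelle, D., and Tarbouriech, S. (2021). $l_2$ induced norm analysis of discrete-time LTI systems for nonnegative input signals and its application to stability analysis of recurrent neural networks. *Eur. J. Control*, 62.

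Gouveia, J., Kovačec, A., and Saee, M. (2022). On sums of squares of $k$-nomials. *J. Pure Appl. Algebra*, 226.

Hoffman, A.J. and Pereira, F. (1973). On copositive matrices with $-1,0,1$ entries. *J. Combin. Theory Ser. A*, 14.

Lasserre, J.B. (2001). Global optimization with polynomials and the problem of moments. *SIAM J. Optim.*, 11.

Laurent, M. and Vargas, L.F. (2023). Exactness of Parrilo's conic approximations for copositive matrices and associated low order bounds for the stability number of a graph. *Math. Oper. Res.*, 48.

Magron, V., Mai, N.H.A., Ebihara, Y., and Waki, H. (2022). Tractable semidefinite bounds of positive maximal singular values. arXiv preprint, February 2022.

Mai, N.H.A., Magron, V., Lasserre, J.B., and Toh, K.C. (2022). Tractable hierarchies of convex relaxations for polynomial optimization on the nonnegative orthant. arXiv:2209.06175.

Putinar, M. (1993). Positive polynomials on compact semi-algebraic sets. *Indiana Univ. Math. J.*, 42.

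Stengle, G. (1996). Complexity estimates for the Schmüdgen Positivstellensatz. *J. Complexity*, 12.

Zhao, Y. and Gan, T. (2026). Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976.
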